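# Optimal undirected communication layers for distributed PI-control of microgrids with identical inverters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the resistive losses of an inverter-based microgrid under white-noise disturbances and distributed averaging PI (DAPI) frequency control. Tegling, Andreasson, Simpson-Porco and Sandberg computed these losses when the communication Laplacian is a multiple of the grid Laplacian, and asked for the best communication topology. We remove this restriction and keep their other assumptions: a linearized model, identical inverters, uniform resistance-to-reactance ratios and noise-free measurements. We prove an explicit lower bound on the variance of each phase mode. It holds for every undirected communication layer, including layers with relay nodes and layers whose positive semidefinite Laplacian has negative weights. Over this class it gives the exact infimum of the losses, for every connected grid. With nonnegative weights and at most one relay per inverter, it is met within a factor of four. If the algebraic connectivity of the grid exceeds an explicit threshold, a shifted square root of the grid Laplacian attains the infimum without relays. For a fixed grid and a large integral gain $1/k$, layers with relays achieve losses of order $k^{3/2}$, whereas multiples of the grid Laplacian cannot do better than order $k$.

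## I. Introduction

The inverters of an islanded microgrid must agree on a frequency and share the load. Droop control achieves this but leaves a static frequency error. The DAPI controller [2] removes the error by giving each inverter an integrator and averaging the integral states over a communication network. Every connected communication network yields the same steady state, so this network can be chosen with the transient in mind.

A standard measure of the transient is the expected resistive loss caused by fluctuating phase differences, which is a squared $\mathcal H_2$ norm [3]. Tegling, Andreasson, Simpson-Porco and Sandberg [1] evaluated it for DAPI control under the assumption $L_C=\gamma L_B$, where $L_C$ is the communication Laplacian and $L_B$ is the susceptance Laplacian. They showed that it is smaller than under droop control and studied the best $\gamma$. They also conjectured that a freer design would reduce the losses further, and posed the problem of finding an optimal topology.

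The assumption $L_C=\gamma L_B$ also underlies later closed-form results on frequency coherence [4] and on losses under measurement noise [5]. Scaling limits under such noise are derived for lattices in [6]. For general topologies, Wu, Dörfler and Jovanović [7] proposed a numerical heuristic based on sparsity-promoting $\mathcal H_2$ design. To our knowledge, the global optimum has not been determined. The obstacle is that the modes no longer decouple when $L_C$ and $L_B$ do not commute.

We work with the homogeneous linear model of [1] and allow any undirected communication layer. A layer may contain relays, which take part in the averaging but have no inverter. We show that each phase mode has a variance floor that no layer can break. If negative weights are allowed in a positive semidefinite $L_C$, all the floors can be approached at once. This gives the infimum of the losses in closed form. An explicit layer with nonnegative weights comes within a factor of four of it.

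The infimum is not always the formula of [1] optimized mode by mode. That is the answer for small and for large eigenvalues of $L_B$, but in an explicit intermediate range the floor is strictly lower. We also give a three-node grid on which a relay-free graph beats every relay-free layer that commutes with $L_B$.

The closest global optimality theorem we know is that of Cox, Nakić, Rittmann and Veselić [8]: modal critical damping minimizes the average total energy of a vibrating system over all positive definite damping matrices. There the design variable is a static gain. Here it is the state matrix of a controller of arbitrary order. Our proof borrows two classical ideas. From $\mathcal H_2$ model reduction [9] we take the idea of testing an impulse response against the modes of the presumed optimum. From the theory of integral quadratic constraints [10] we take the use of a multiplier to eliminate the unknown layer. The main work is to construct a multiplier that makes the bound exact.

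Section II describes the model. Section III states the main theorem, Section IV derives designs from it, and Section V discusses its scope. The theorem is proved in the appendix.

## II. Problem setup

The grid is a connected, Kron-reduced network with $N\ge2$ inverters. Its lines have susceptances $b_{ij}>0$ and conductances $g_{ij}>0$, with weighted Laplacians $L_B$ and $L_G$. Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ be the eigenvalues of $L_B$, and let $v_1,\dots,v_N$ be any corresponding orthonormal eigenvectors. We write $\Pi=I-\mathbf 1\mathbf 1^T/N$.

### A. Inverter model and DAPI controller

Each inverter has droop coefficient $m>0$, filter time constant $\tau>0$ and integrator constant $k>0$. The communication network consists of the inverters and $N_r\ge0$ relays. The deviations from the operating point obey

$$
\dot\theta=\omega,\qquad
\tau\dot\omega=-\omega-mL_B\theta+V^T\Omega+w,\qquad
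K\dot\Omega=-V\omega-L_C\Omega. \tag{1}
$$

Here $\theta$ and $\omega$ are the phases and frequencies, $\Omega\in\mathbb R^{N+N_r}$ contains the integral states, and $w$ is white noise of unit intensity. The matrices are $V=[\,I_N\ \ 0\,]^T$ and $K=\operatorname{diag}(kI_N,k_{N+1},\dots,k_{N+N_r})$. For $N_r=0$ this is the model of [1].

### B. Communication layers

A *layer* is a choice of $N_r$, of positive relay constants $k_{N+j}$, and of a symmetric positive semidefinite matrix $L_C$ whose kernel is spanned by $\mathbf 1$. Its weights are $c_{ij}=-[L_C]_{ij}$, $i\ne j$. The layer is *nonnegative* if all $c_{ij}\ge0$, that is, if $L_C$ is the usual Laplacian of a connected weighted graph.

Every layer retains the purpose of DAPI control. In a synchronous steady state under constant load, the last equation of (1) forces $\omega=0$ and equal integral states.

Every layer is also stabilizing. For $w=0$, the function $\frac12(m\theta^TL_B\theta+\tau|\omega|^2+\Omega^TK\Omega)$ has derivative $-|\omega|^2-\Omega^TL_C\Omega$. If this vanishes along a trajectory, then $\omega=0$, $\Omega=c\mathbf 1$ and $mL_B\theta=c\mathbf 1$, so $c=0$. By LaSalle's principle, (1) is exponentially stable modulo a common phase shift. In particular, its unforced trajectories are bounded.

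### C. System performance

As in [1], [3], let $H$ be the map from $w$ to $L_G^{1/2}\theta$. The expected losses and the modal variances are

$$
\|H\|_2^2=\lim_{t\to\infty}\mathbb E\{\theta^TL_G\theta\},\qquad
\sigma_n^2=\lim_{t\to\infty}\mathbb E\{(v_n^T\theta)^2\},\quad n\ge2 .
$$

## III. Performance analysis

We retain the first two assumptions of [1].

(i) *Identical inverters.* The parameters $m,\tau,k$ are common to all inverters, as in (1).

(ii) *Uniform resistance-to-reactance ratios.* $L_G=\alpha L_B$, so that $\|H\|_2^2=\alpha\sum_{n\ge2}\lambda_n\sigma_n^2$.

We use the dimensionless quantities

$$
\beta=\tau/k,\qquad \mathcal L=m\tau L_B,\qquad \ell_n=m\tau\lambda_n .
$$

In this notation, [1, Theorem 3.1] states that for $N_r=0$ and $L_C=\gamma L_B$,

$$
\|H\|_2^2=\frac{\alpha}{2m}\sum_{n=2}^N\left(1+\frac{\beta}{e_n+\ell_n/(1+e_n)}\right)^{-1}, \tag{2}
$$

where $e_n=\beta\gamma\lambda_n$. The formula is obtained mode by mode. It therefore holds for every relay-free layer that commutes with $L_B$, with $e_n$ the corresponding eigenvalues of $\beta L_C$.

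### A. Input-output analysis

Let $\ell_+=\big(\tfrac14(3+\sqrt{1+8\beta})\big)^2$, so that $(2\sqrt{\ell_+}-1)(\sqrt{\ell_+}-1)=\beta$. For $\ell\ge0$ define

$$
h(\ell)=\frac{q^2\big(\ell+\beta-(q-1)^2\big)}{2q-1}, \tag{3}
$$

with $q=q(\ell)$ as follows.

| Regime | Range | $q(\ell)$ | $h(\ell)$ |
|---|---|---|---|
| I | $\ell\le1-\beta$ | $1$ | $\ell+\beta$ |
| II | $1-\beta<\ell<\ell_+$ | $\frac12+\sqrt{\frac{\ell+\beta}{3}-\frac1{12}}$ | $q^3$ |
| III | $\ell\ge\ell_+$ | $\sqrt\ell$ | $\ell+\dfrac{\beta\ell}{2\sqrt\ell-1}$ |

Both $q$ and $h$ are continuous. In regime II we have $3q^2-3q+1=\ell+\beta$ and $1<q<\sqrt{\ell_+}$. Hence $\ell+\beta-q^2=(2q-1)(q-1)$ lies in $(0,\beta)$ there.

**Theorem 1.** *Let Assumptions (i) and (ii) hold.*

*(a) For every layer and every $n\ge2$,*

$$
\sigma_n^2\ \ge\ \frac{\tau}{2h(\ell_n)}. \tag{4}
$$

*(b) There is a sequence of layers with $N$ relays, possibly with negative weights, along which all $\sigma_n^2$ converge to their bounds (4). Consequently,*

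$$
\boxed{\ J^*:=\inf_{\text{layers}}\|H\|_2^2=\frac{\alpha}{2m}\sum_{n=2}^N\frac{\ell_n}{h(\ell_n)}.\ } \tag{5}
$$

*(c) There is an explicit nonnegative layer with at most $N$ relays for which each $\sigma_n^2$ is at most four times its bound (4). Its losses are at most $4J^*$.*

*Proof.* See the appendix. ∎

*Remark 1.* The statements about $\sigma_n^2$ do not use (ii). They give the infimum of $\lim\mathbb E\{\theta^TY\theta\}$ for every $Y\succeq0$ that commutes with $L_B$ and satisfies $Y\mathbf 1=0$. This includes the frequency coherence metric of [4], which corresponds to $Y\propto\Pi$, because the step response of $\omega$ is the impulse response of $\theta$.

### B. Losses' dependence on network size

It was suggested in [1] that linear growth of the losses with $N$ is a fundamental limit. Theorem 1 confirms this for all layers. Put $\psi(\ell)=\ell/h(\ell)$.

**Corollary 2.** *If every line has $b_{ij}\ge b_{\min}$, then every layer satisfies*

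$$
\|H\|_2^2\ge\frac{\alpha N}{4m}\,\psi(m\tau b_{\min}).
$$

*Proof.* The function $\psi$ is increasing. This is clear in regimes I and III. In regime II, $(\ln\psi)'=1/\ell-1/(q(2q-1))>0$ because $\ell<q^2$.

A minimal edge cover of the grid is a spanning forest of at most $N/2$ stars. All nonzero Laplacian eigenvalues of an unweighted star are at least one. Hence at least $N/2$ eigenvalues of $L_B$ are at least $b_{\min}$, and (5) gives the claim. ∎

## IV. Control design for loss reduction

Assumptions (i) and (ii) remain in force.

### A. Communication topology

When all modes lie in regime I, or all lie in regime III, relays are not needed.

**Corollary 3.** *If $\ell_N\le1-\beta$, the losses of $L_C=\gamma L_B$ tend to $J^*$ as $\gamma\downarrow0$. If $\ell_2\ge\ell_+$, then*

$$
L_C^*=\frac k\tau\Big((m\tau L_B)^{1/2}-\Pi\Big) \tag{6}
$$

*attains $J^*$ and is the only relay-free layer that does so. It is nonnegative if, in addition, either $\ell_2\ge\pi(1+\ln N)$, or the grid is complete and $m\tau N\min b_{ij}\ge1$.*

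*Proof.* For optimality, insert $e_n\to0$ or $e_n=\sqrt{\ell_n}-1$ in (2) and compare with (5). Uniqueness is shown at the end of Appendix B.

For the signs we use the classical formula $\sqrt x=\frac1{2\sqrt\pi}\int_0^\infty(1-\exp(-tx))t^{-3/2}dt$. For $c\ge0$ and $i\ne j$ it gives

$$
-\big[(c^2I+\mathcal L)^{1/2}\big]_{ij}=\frac1{2\sqrt\pi}\int_0^\infty\exp(-c^2t)\,[\exp(-t\mathcal L)]_{ij}\,t^{-3/2}dt\ \ge0. \tag{7}
$$

We must show that $-N[\mathcal L^{1/2}]_{ij}\ge1$. On any grid,

$$
N[\exp(-t\mathcal L)]_{ij}\ge\max\{0,\,1-N\exp(-t\ell_2)\}.
$$

The right side is the distribution function of a random variable $X$ with mean $(1+\ln N)/\ell_2$. By (7) and Jensen's inequality,

$$
-N[\mathcal L^{1/2}]_{ij}\ge\frac{\mathbb E X^{-1/2}}{\sqrt\pi}\ge\sqrt{\frac{\ell_2}{\pi(1+\ln N)}} .
$$

On a complete grid, put $\ell_0=m\tau N\min b_{ij}$. Then $\mathcal L-\ell_0\Pi$ is a Laplacian with nonnegative weights, so $N[\exp(-t\mathcal L)]_{ij}\ge1-\exp(-t\ell_0)$. Now (7) gives $-N[\mathcal L^{1/2}]_{ij}\ge\sqrt{\ell_0}$. ∎

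On a complete grid with equal susceptances, (6) is the tuning found in [1]. On the other hand, $(\sqrt\ell-1)/\ell$ takes each value at most twice. So if $\ell_2\ge\ell_+$ and $L_B$ has at least three distinct nonzero eigenvalues, (6) strictly outperforms every $\gamma L_B$. This proves the conjecture of [1] for such grids.

In regime II it can pay to couple the modes, even without relays.

**Example 4.** Let $N=3$, $m=\tau=1$, $k=1/4$, $b_{12}=b_{13}=1$ and $b_{23}=b>1$. Then $\ell_2=3$, $v_2=(2,-1,-1)^T/\sqrt6$ and $\ell_3=1+2b$. By (2), every commuting relay-free layer has, as $b\to\infty$,

$$
\frac2\alpha\|H\|_2^2\ge\frac{2\sqrt3-1}{2\sqrt3+3}+1-o(1)>1.381-o(1).
$$

Now take the path with $c_{12}=1/8$ and $c_{23}=1/b$. Then $\beta L_C\to pp^T$, where $p=(1,-1,0)^T/\sqrt2$ and $(p^Tv_2)^2=3/4$. Since $\ell_3\to\infty$, the response of mode 2 converges at each nonzero frequency to the scalar response in (10) below, with $\rho=3/4$ and $e=1$. By Fact 1 of Appendix A, $2\ell_2\sigma_2^2\to3/8=\psi(3)$. By Fact 2, $2\ell_3\sigma_3^2\le1$. Thus $\frac2\alpha\|H\|_2^2\le1.375+o(1)$, and for large $b$ the path beats every commuting relay-free layer.

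### B. Integral action

The layer (6) is dense in general. When the integral action is strong, a sparse nonnegative layer is nearly optimal.

**Corollary 5.** *Let $k<\tau$, $q_0=q(0)$ and $\rho=1-q_0^2/\beta$. Connect the inverters by $\gamma L_B$. Attach to each inverter its own relay, with constant $k\rho/(1-\rho)$, by a link of weight $\rho(q_0-1)/\beta$. Then*

$$
\lim_{\gamma\downarrow0}\|H\|_2^2\le(1+mk\lambda_N)^{3/2}J^* .
$$

*If the grid, $m$ and $\tau$ are fixed and $k\to0$, then*

$$
J^*\sim\frac{\alpha\tau}{2}\Big(\frac{3k}{\tau}\Big)^{3/2}\operatorname{tr}L_B,
$$

*whereas the losses of all commuting relay-free layers are bounded below by a positive constant times $k$.*

*Proof.* As $\gamma\downarrow0$, mode $n$ has the scalar response in (10), with $e=q_0-1$ and $x=\ell_n+q_0^2$. The right side of (10) increases with $x$ and equals $q_0^3$ at $x=q_0^2$. Hence $\lim\sigma_n^2\le\tau/(2q_0^3)$ by Fact 1.

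The derivative of (3) with respect to $q$ is

$$
\frac{2q(q-1)(\ell+\beta-3q^2+3q-1)}{(2q-1)^2}.
$$

Therefore $h(\ell)\le\hat q^3$, where $\hat q>1$ solves $3\hat q^2-3\hat q+1=\ell+\beta$. Since $(3q^2-3q+1)/q^2$ increases for $q\ge1$, we have $\hat q^2\le q_0^2(1+\ell/\beta)$. As $\ell_n/\beta=mk\lambda_n$, the first claim follows.

For small $k$ all modes are in regime II and $h(\ell_n)\sim(\beta/3)^{3/2}$, which gives the asymptotics of $J^*$. The last claim follows from (2) and the inequality $e+\ell/(1+e)\ge\min\{\ell,1\}$ for $e\ge0$. ∎

A relay attached to a single inverter is one extra state in that inverter's controller. It acts as a local compensator, similar in spirit to the dynamic droop of [11].

On a complete grid with equal susceptances in regime II, these relays can instead be tuned to the common eigenvalue $\ell$, with $e=q(\ell)-1$ and $\rho=(\ell+\beta-q(\ell)^2)/\beta$. Then (10) equals $h(\ell)$. Together with Corollary 3, this shows that on such grids (5) is also the infimum over nonnegative layers, for all parameter values.

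## V. Discussion

For the homogeneous model of [1], we have determined the least losses that an undirected DAPI layer can deliver at a given integral gain. Formula (5) requires only the spectrum of the grid, so it gives a bound against which any proposed layer can be checked.

In general, the infimum is approached using relays, negative weights and vanishing gains. If weights must be nonnegative, we have found the optimum exactly in the cases listed in Section IV and within a factor of four otherwise. The exact optimum without relays remains open on general grids, and Example 4 shows that it need not be modal.

The proof uses the symmetry of $L_C$ and does not cover directed communication. Measurement noise is also excluded. It penalizes weak averaging [5], so it would change the designs that let $\gamma\downarrow0$.

## Appendix

### A. Preliminaries

Put $E=\tau K^{-1/2}L_CK^{-1/2}\succeq0$ and $W=\sqrt\beta\,V$. The transfer matrix from $w$ to $\theta$ is $\tau G(\tau s)$, where

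$$
G(s)=\big[(s^2+s)I+\mathcal L+sF(s)\big]^{-1},\qquad F(s)=W^T(sI+E)^{-1}W. \tag{8}
$$

Since $G(s)^T=G(s)$,

$$
\sigma_n^2=\tau\|Gv_n\|_2^2 . \tag{9}
$$

Consider the scalar response $g=1/(s^2+s+\ell+sf)$ with

$$
f(s)=\beta\Big(\frac{\rho}{s+e}+\frac{1-\rho}{s}\Big),\qquad \ell>0,\quad e\ge0,\quad 0<\rho\le1 .
$$

It satisfies

$$
\frac1{2\|g\|_2^2}=x+\frac{\rho\beta x}{e+x/(1+e)},\qquad x=\ell+(1-\rho)\beta. \tag{10}
$$

For $e>0$ this is the single-mode case of (2), with $(\ell,\beta)$ replaced by $(x,\rho\beta)$. For $e=0$ it is the standard second-order formula.

In the next two facts, $G$ is restricted to a subspace of $\mathbf 1^\perp$ that is invariant under $\mathcal L$ and $F(s)$. Neither fact is used for Theorem 1(a).

**Fact 1.** For real $\nu\ne0$, the real part of $G(i\nu)^{-1}$ is at least $(\ell_2-\nu^2)I$. Its imaginary part is $\nu(I+R(\nu))$, where $R(\nu)=\operatorname{Re}F(i\nu)\succeq0$. Hence $\|G(i\nu)\|\le1/\max\{|\nu|,\ell_2-\nu^2\}$. This bound is square integrable and independent of the layer. For fixed $\ell_2$, pointwise convergence of frequency responses therefore implies convergence of $\mathcal H_2$ norms.

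**Fact 2.** Suppose that $F$ has no pole at $0$ on the subspace. Let $v$ be a unit vector in it with $\mathcal Lv=\ell v$, and put $g=v^TGv$. Define

$$
d\chi=\tfrac1\pi\,(G(i\nu)v)^*(I+R(\nu))\,G(i\nu)v\;d\nu=\frac{\operatorname{Re}(i\nu g(i\nu))}{\pi\nu^2}\,d\nu .
$$

Poisson's formula for the stable function $sg(s)$ gives the first identity below, for $p>0$. The other two follow by letting $p\to0$ and $p\to\infty$:

$$
\int_{\mathbb R}\frac{\nu^2\,d\chi}{\nu^2+p^2}=g(p),\qquad \int_{\mathbb R} d\chi=\frac1\ell,\qquad\int_{\mathbb R}\nu^2d\chi=1. \tag{11}
$$

In particular, $2\|Gv\|_2^2\le1/\ell$.

### B. Proof of Theorem 1(a)

Fix $v=v_n$, $\ell=\ell_n$ and $q=q(\ell)$. By (9), we must show that $2\|Gv\|_2^2\ge1/h(\ell)$.

**Step 1: Rescaling.** Replace $(\mathcal L,\ell,\beta)$ by $(\mathcal L,\ell,\beta)/q^2$ and $(E,W)$ by $(E,W)/q$. Throughout this subsection the symbols denote the rescaled quantities. We still have $W^TW=\beta I$. Set

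$$
\delta=1/q,\quad \epsilon=1-\delta,\quad r=1+\epsilon,\quad \Lambda=\ell+\beta,\quad a=\Lambda-\epsilon^2,\quad d=r-a .
$$

The original norm equals $\|Gv\|_2^2=q^{-3}\int_0^\infty|\theta|^2dt$, where

$$
\ddot\theta+\delta\dot\theta+\mathcal L\theta=W^T\zeta,\qquad \dot\zeta=-W\dot\theta-E\zeta, \tag{12}
$$

with $\theta(0)=0$, $\dot\theta(0)=v$ and $\zeta(0)=0$. The original value of (3) is $q^3a/r$. So the claim becomes

$$
\int_0^\infty|\theta|^2dt\ge\frac r{2a}. \tag{13}
$$

The three regimes give the following relations.

- Regime I: $\epsilon=0$ and $\beta\le a\le1$.
- Regime II: $\Lambda=3-3\delta+\delta^2=1+\epsilon+\epsilon^2$. Hence $a=r$ and $\beta\le1+2\epsilon$.
- Regime III: $\epsilon>0$, $\ell=1$ and $\beta\le\epsilon r$. Hence $a=\delta r+\beta\le r$ and $\epsilon a-\beta=\delta(\epsilon r-\beta)\ge0$.

In every regime,

$$
0<a\le r<2,\qquad \epsilon d\,(\Lambda-1-\beta)=0. \tag{14}
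$$

**Step 2: Three test functions.** Define scalar functions by the tridiagonal (Routh–Schwarz) system

$$
\dot\phi_0=\phi_1,\quad \dot\phi_1=\phi_2-\epsilon\phi_0,\quad \dot\phi_2=-\phi_2-a\phi_1,\qquad \phi(0)=(0,0,1).
$$

For $\epsilon>0$ its characteristic polynomial $s^3+s^2+(a+\epsilon)s+\epsilon$ is Hurwitz. Substitution in the Lyapunov equation shows that the $\phi_j$ are orthogonal in $L^2(0,\infty)$, with squared norms $1/(2\epsilon a)$, $1/(2a)$ and $1/2$.

If $\epsilon=0$, we omit $\phi_0$ and all components with index $0$. This is harmless, because those components enter the other components and the final inequalities only with a factor $\epsilon$.

To a vector signal $x(t)$ of at most polynomial growth we associate the triple $(x_0,x_1,x_2)$, where $x_j=\int_0^\infty x\phi_j\,dt$. We denote the triple by $x$ as well. Matrices act on each component of a triple. Products of components are Euclidean inner products, so $x_j^2=|x_j|^2$.

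Bessel's inequality gives

$$
\int_0^\infty|\theta|^2dt\ge2\mathcal N(\theta),\qquad \mathcal N(x)=\epsilon a\,x_0^2+a\,x_1^2+x_2^2 . \tag{15}
$$

By integration by parts, the triple of $\dot x$ is $Dx-(0,0,x(0))$, where

$$
Dx=(-x_1,\ \epsilon x_0-x_2,\ ax_1+x_2).
$$

The operator $P=D^2+\delta D+\Lambda$ has components

$$
\begin{aligned}
(Px)_0&=(\Lambda-\epsilon)x_0-\delta x_1+x_2,\\
(Px)_1&=\epsilon\delta(x_0-x_1)-(1+\delta)x_2,\\
(Px)_2&=\epsilon a\,x_0+(1+\delta)a\,x_1+(1+\delta+\epsilon^2)x_2 .
\end{aligned} \tag{16}
$$

Let $u=\beta\theta+W^T\zeta$ and $\Delta=\mathcal L-\ell I$. Then $\Delta$ is symmetric, $\Delta v=0$, and the first equation of (12) gives

$$
u=P\theta+\Delta\theta-(0,0,v). \tag{17}
$$

**Step 3: An inequality that holds for every layer.** Define the bilinear form

$$
\mathcal M(x,z)=\epsilon d\,x_0z_0+r\,x_1z_1+\frac ra\,x_2z_2+\epsilon(x_2z_0-x_0z_2)+x_2z_1+\epsilon\,x_1z_2 .
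$$

Direct expansion and (14) give

$$
\begin{aligned}
S(x):=\mathcal M(x,x)&=\epsilon d\,x_0^2+r\big(x_1+\tfrac12x_2\big)^2+\Big(\frac ra-\frac r4\Big)x_2^2\ \ge0,\\
\mathcal M(x,Dx)&=\epsilon a\,x_1^2+\frac da\,x_2^2\ \ge0 .
\end{aligned} \tag{18}
$$

Let $\xi(t)=\int_0^t\zeta$. Integrating the second equation of (12) gives $W\theta+\zeta=-E\xi$, and the triple of $\zeta$ is $D\xi$. Since $\|W\|^2=\beta$, the first line of (18) gives $S(W^T\zeta)\le\beta S(\zeta)$. Therefore

$$
\begin{aligned}
\beta\mathcal M(u,\theta)-S(u)&=-\mathcal M(u,W^T\zeta)=-\beta\mathcal M(W\theta,\zeta)-S(W^T\zeta)\\
&\ge-\beta\mathcal M(W\theta+\zeta,\zeta)=\beta\mathcal M(E^{1/2}\xi,DE^{1/2}\xi)\ \ge0 .
\end{aligned} \tag{19}
$$

The layer plays no further role in the proof of (13).

**Step 4: Expansion about the presumed optimum.** By (16), the triples

$$
\theta^*=\frac1{2a}(v,v,0),\qquad u^*=\frac{\Lambda-1}{2a}(v,0,0)
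$$

satisfy (17). Write $\theta=\theta^*+x$ and $u=u^*+z$, so that $z=Px+\Delta x$. We claim that

$$
\mathcal N(\theta)-\mathcal M(u,\theta)+\frac{S(u)}\beta=\frac r{4a}+\mathcal F,\qquad
\mathcal F:=\mathcal N(x)-\mathcal M(z,x)+\frac{S(z)}\beta . \tag{20}
$$

For the constant terms, $\mathcal N(\theta^*)=r/(4a)$, and $\mathcal M(u^*,\theta^*)=S(u^*)/\beta$ by (14).

The linear part of $\mathcal N(\theta)$ is $v^T(\epsilon x_0+x_1)$. Using (14), the linear part of $\mathcal M(u,\theta)-S(u)/\beta$ is

$$
\frac1{2a}\,v^T\big[r(z_1+z_2)-\epsilon d\,z_0+\epsilon(\Lambda-1)(d\,x_0-x_2)\big].
$$

Since $v^T\Delta=0$, we may replace $z$ by $Px$ here. The coefficients of $x_0$, $x_1$ and $x_2$ in the bracket are then, respectively,

$$
\begin{aligned}
\epsilon r(a+\delta)-\epsilon d\delta&=2\epsilon a,\\
r(1+\delta)a-\epsilon\delta(r-d)&=2a,\\
\epsilon(\epsilon r-d-\Lambda+1)&=0 .
\end{aligned}
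$$

So the linear parts cancel, which proves (20). By (15), (19) and (20),

$$
\int_0^\infty|\theta|^2dt\ \ge\ 2\mathcal N(\theta)\ \ge\ \frac r{2a}+2\mathcal F . \tag{21}
$$

It remains to prove that $\mathcal F\ge0$.

**Step 5: Elimination of the other grid modes.** Put

$$
\mu=a/r\in(0,1],\qquad \bar\mu=1-\mu,\qquad \kappa=\tfrac r2-\epsilon\bar\mu\in(0,1),\qquad \eta=x_1+\tfrac12x_2 .
$$

Let $\mathcal A(z,x)=z_2(x_1-x_0)-(z_1-z_0)x_2$. The symmetry of $\Delta$ gives $\mathcal A(\Delta x,x)=0$. Hence $\mathcal A(z,x)=\mathcal A(Px,x)$, which by (16) equals

$$
-\epsilon a\,x_0^2-2\delta a\,x_0x_1-r(\delta+\bar\mu)x_0x_2+(1+\delta)a\,x_1^2+r\,x_1x_2+(2+\delta)x_2^2 .
$$

Thus $Q:=\mathcal N(x)+\epsilon\mu\,\mathcal A(z,x)$ depends on $x$ alone:

$$
\begin{aligned}
Q=a x_1^2+x_2^2+\epsilon a\Big[&(\delta+\epsilon\bar\mu)x_0^2-2\delta\mu\,x_0x_1-(\delta+\bar\mu)x_0x_2\\
&+(1+\delta)\mu\,x_1^2+x_1x_2+\frac{2+\delta}r\,x_2^2\Big].
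\end{aligned} \tag{22}
$$

Let $S(\cdot,\cdot)$ be the symmetric bilinear form of $S$. Then

$$
(\mathcal M+\epsilon\mu\mathcal A)(z,x)=S(z,x)+\epsilon\bar\mu(z_2x_0-z_0x_2)+\kappa(z_2x_1-z_1x_2).
$$

Substituting $z=\frac\beta2x+y$ in $\mathcal F=Q-(\mathcal M+\epsilon\mu\mathcal A)(z,x)+S(z)/\beta$ gives

$$
\mathcal F=Q-\frac\beta4S(x)+\frac{S(y)}\beta+\epsilon\bar\mu\,y_0x_2+\kappa\big(y_1+\tfrac12y_2\big)x_2-y_2(\epsilon\bar\mu x_0+\kappa\eta).
$$

We complete the squares in $y_0$, $y_1+\frac12y_2$ and $y_2$, using (18) and $d=r\bar\mu$. If $\epsilon\bar\mu=0$, then $y_0$ does not occur. The result is $\mathcal F\ge Q-\frac\beta4U$, where

$$
U=\epsilon r\bar\mu\,x_0^2+r\eta^2+\Big(\frac1\mu-\frac r4+\frac{\epsilon\bar\mu+\kappa^2}r\Big)x_2^2+\frac{(\epsilon\bar\mu x_0+\kappa\eta)^2}{1/\mu-r/4}\ \ge0. \tag{23}
$$

**Step 6: Proof that $Q\ge\frac\beta4U$.**

*Regime I.* Here $r=1$, $\mu=a$ and $\kappa=\frac12$. So $Q=ax_1^2+x_2^2$ and $U=\frac4{4-a}\eta^2+\frac1ax_2^2$. From $\beta\le a\le1$ and $\eta^2\le2x_1^2+\frac12x_2^2$ we get

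$$
\tfrac\beta4U\le\tfrac a3\eta^2+\tfrac14x_2^2\le\tfrac{2a}3x_1^2+\tfrac5{12}x_2^2\le Q .
$$

*Regime II.* Here $\mu=1$ and $\kappa=r/2$. So $U=\frac{4r}{4-r}\eta^2+x_2^2\le2r\eta^2+x_2^2$. With $\beta\le1+2\epsilon$ and $r\le2$ this gives

$$
\tfrac\beta4U\le\big(\tfrac12+\epsilon\big)\big(r x_1^2+r x_1x_2+x_2^2\big).
$$

Formula (22) can be written as

$$
Q=\epsilon r\delta(x_0-\eta)^2+r^2x_1^2+\epsilon^2r\,x_1x_2+\big(1+2\epsilon+\epsilon\delta(1-\tfrac r4)\big)x_2^2 .
$$

Subtracting, and using $\frac12+\epsilon\ge\frac r2$, we obtain

$$
Q-\tfrac\beta4U\ge\tfrac r2\big(x_1^2-(1+2\epsilon\delta)x_1x_2+x_2^2\big).
$$

This is nonnegative because $1+2\epsilon\delta\le\frac32$.

*Regime III.* Since $\beta\le\epsilon a$, it suffices to compare $Q/(\epsilon a)$ with $U/4$. In (22) we use

$$
\frac1\epsilon\ge1+\delta,\qquad \frac{2+\delta}r\ge1+\delta,\qquad a\le2\mu,\qquad \big(\mu x_1+\tfrac12x_2\big)^2\le(1+\mu)x_1^2+x_2^2 .
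$$

These give

$$
\frac Q{\epsilon a}\ge\delta\big(x_0-\mu x_1-\tfrac12x_2\big)^2+\epsilon\bar\mu\,x_0^2-\bar\mu\,x_0x_2+(1+\mu)x_1^2+x_1x_2+\Big(1+\frac1{2\epsilon\mu}\Big)x_2^2 .
$$

Next, $1/\mu-r/4\ge1/(2\mu)$ and $4\mu\bar\mu\le1$. So the last term of (23) is at most

$$
4\mu(\epsilon^2\bar\mu^2x_0^2+\kappa^2\eta^2)\le\epsilon\bar\mu\,x_0^2+4\mu\eta^2 .
$$

Also $\epsilon\bar\mu+\kappa^2\le\epsilon\bar\mu+\kappa=r/2$ and $1\le r\le2$. Hence

$$
U\le3\epsilon\bar\mu\,x_0^2+(2+4\mu)\eta^2+\Big(\frac1\mu+\frac14\Big)x_2^2 .
$$

In the difference $Q/(\epsilon a)-U/4$ we use

$$
\frac{\epsilon\bar\mu}4x_0^2-\bar\mu\,x_0x_2\ge-\frac{\bar\mu}\epsilon x_2^2,\qquad \frac{\bar\mu}\epsilon+\frac1{4\mu}\le\frac1{2\epsilon\mu}.
$$

The remaining coefficient of $x_2^2$ is at least $1-\frac1{16}-\frac18-\frac\mu4\ge\frac9{16}$. Therefore

$$
\frac Q{\epsilon a}-\frac U4\ge\delta\big(x_0-\mu x_1-\tfrac12x_2\big)^2+\tfrac12x_1^2+\big(\tfrac12-\mu\big)x_1x_2+\tfrac9{16}x_2^2 . \tag{24}
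$$

The right side is positive definite, since $|\frac12-\mu|\le\frac12$.

Thus $\mathcal F\ge0$ in all three regimes, and (21) proves (13). ∎

*Uniqueness in Corollary 3.* Suppose that $\ell_2\ge\ell_+$ and that a relay-free layer attains $J^*$. Then (13) is an equality for each $n\ge2$. By (21) and (24), $x=0$ and Bessel's inequality is an equality. So $\theta(t)=(\epsilon\phi_0(t)+\phi_1(t))v_n$. Hence $v_n$ is an eigenvector of $G(s)$, with the same eigenvalue as for (6). By (8), the same is true of $(sI+E)^{-1}$, and so of $E$. Together with $L_C\mathbf 1=0$, this gives $L_C=L_C^*$. ∎

### C. Proof of Theorem 1(b)

We return to the notation of Appendix A. Use $N$ relays with constant $k$, so that $E=\beta L_C$. For $n\ge2$ let $q_n=q(\ell_n)$ and $e_n=q_n-1$. Put $\rho_n=1$ in regime I, and $\rho_n=(\ell_n+\beta-q_n^2)/\beta\in(0,1]$ otherwise. With $p_n=(\sqrt{\rho_n},-\sqrt{1-\rho_n})^T$ and $\gamma>0$, define

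$$
E=\begin{bmatrix}1&-1\\-1&1\end{bmatrix}\otimes v_1v_1^T+\sum_{n=2}^N\big(e_np_np_n^T+\gamma I_2\big)\otimes v_nv_n^T .
$$

This matrix is positive semidefinite and its kernel is spanned by $\mathbf 1$, so it defines a layer.

Each $v_n$, $n\ge2$, is an eigenvector of $F(s)$. As $\gamma\downarrow0$, its eigenvalue tends to $\beta(\rho_n/(s+e_n)+(1-\rho_n)/s)$. In regime I, the right side of (10) is $\ell_n+\beta=h(\ell_n)$. In the other regimes $x=q_n^2$, and the right side of (10) is

$$
q_n^2+(\ell_n+\beta-q_n^2)\frac{q_n^2}{2q_n-1}=h(\ell_n). \tag{25}
$$

Fact 1 and (9) now give $\sigma_n^2\to\tau/(2h(\ell_n))$ for every $n\ge2$. ∎

### D. Proof of Theorem 1(c)

Fix a mode with $\ell=\ell_n$. Put $A=2\sqrt{1+\ell}$ if $\beta\le16$, and $A=\sqrt{\ell+\beta/4}$ if $\beta>16$. In both cases $A\ge2$ and $A^2\ge\ell+\beta/4$. Hence $q\le\frac12+\frac2{\sqrt3}A$ in all regimes, and

$$
1\le\frac{q^2}{2q-1}\le\frac{q+1}2\le A .
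$$

By (25), or directly in regime I, $h(\ell)\le\ell+\beta A$. It therefore suffices to find one nonnegative layer that decouples the modes and whose scalar responses $g$ satisfy

$$
\frac1{2\|g\|_2^2}\ge\ell+\frac{\beta A}4 . \tag{26}
$$

*Case $\beta\le16$.* Use no relays and take $E=(I+\mathcal L)^{1/2}-I$. This is a nonnegative layer by (7). Apply (10) with $\rho=1$ and $e=\sqrt{1+\ell}-1$. Since $e/\ell+1/(1+e)\le2/\sqrt{1+\ell}$, we obtain (26).

*Case $\beta>16$.* Let $c=\sqrt\beta/2$, use $N$ relays with constant $k$, and take

$$
E=\begin{bmatrix}(c^2I+\mathcal L)^{1/2}&-cI\\-cI&cI\end{bmatrix}.
$$

This is again a nonnegative layer by (7). Put $\Gamma=A-c>0$ and $p=c\sqrt{\Gamma/A}$. On the given mode, $F$ acts as

$$
f(s)=\frac{\beta(s+c)}{s^2+(A+c)s+c\Gamma},\qquad\text{with}\qquad pf(p)=\frac{\beta c}{A+c}.
$$

Its real part $R(\nu)=\operatorname{Re}f(i\nu)$ satisfies

$$
\frac\beta{R(\nu)}=\Gamma+\frac{\nu^4+c(A+3c)\nu^2}{A(\nu^2+p^2)}\le\Gamma+\frac{\nu^2}A+\frac{c(A+3c)}A\,\frac{\nu^2}{\nu^2+p^2}.
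$$

Let $B=\int R^{-1}d\chi$. We use (11), $\ell=A^2-c^2$ and $g(p)\le1/(\ell+pf(p))$. With $t=A/c\ge1$, these give

$$
\beta AB\le\frac t{t+1}+1+\frac{(t+3)(t+1)}{(t^2-1)(t+1)+4}\le4 .
$$

The last fraction is at most $2$ because $(t-1)(2t^2+3t-3)\ge0$.

Finally, $1/(1+R)\le z^2+(1-z)^2/R$ for every real $z$. Hence

$$
2\|g\|_2^2=\int\frac{d\chi}{1+R}\le\min_z\Big(\frac{z^2}\ell+(1-z)^2B\Big)=\frac1{\ell+1/B},
$$

and (26) follows from $1/B\ge\beta A/4$. ∎
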